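# Monocular 3D Pose Recovery via Nonconvex Sparsity at the Cramér–Rao Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A 3D pose can be lifted from 2D landmarks by fitting $Y\approx\sum_{i=1}^D M_iB_i$, where the $B_i$ are basis poses and the few nonzero $M_i$ are scaled camera matrices. Wangni, Lin, Liu, Daniilidis and Shi bound the error $\mathcal L_l$ after $l$ stages of nonconvex regularization by a geometric term plus a floor that grows like $\sqrt D$. The sharpest results in sparse regression lower such floors to the error of least squares on the true support. We go below that benchmark. Replacing the reweighting step by a linear correction, we prove that with high probability
$$\mathcal L_l\le a^l\mathcal L_0+(1+3\sqrt a)\,|\Delta|$$
for any small $a$, once the active coefficients exceed a multiple of $\sigma\sqrt{\log D}/a$. Here $\sigma$ is the noise level and $\Delta$ is Gaussian with the Cramér–Rao covariance of the orthogonality-constrained model. A finite-sample lower bound matches the leading constant, and every reweighting of the spectral norms can be worse by an unbounded factor. Our hypothesis allows over-complete dictionaries, and can hold when least squares on the true support is underdetermined. We also reach the smaller Cramér–Rao limit for a single shared camera.

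## 1. Introduction

Many systems estimate 3D pose by first locating 2D landmarks and then solving a geometric inverse problem. The second step needs a prior. Active shape models [3] use a small basis, and sparse models [4] use a few atoms of an over-complete dictionary. Both the sparsity and the camera rotation make the fit nonconvex. Zhou et al. [5] gave each atom its own camera and relaxed both constraints to a sum of spectral norms. Yang and Carlone [6] gave a semidefinite relaxation that can certify a computed solution.

Wangni et al. [1], following [2], reweight the spectral norms in stages according to a leaky capped $\ell_1$ norm regularizer (LCNR). Their main theorem reads
$$\mathcal L_{l+1}\le a^l\mathcal L_0+\frac b{1-a},\qquad a=\frac{\alpha+\beta}{\kappa^2\tau},$$
where $b$ contains a term proportional to $(\alpha+\beta)\sqrt D$.

More is known in sparse regression. Multi-stage relaxation attains oracle rates under sparse eigenvalue or cone conditions [7, 9, 10], and it can return the oracle estimator itself [8]. Feng and Zhang [11] obtain refined rates under a restricted eigenvalue condition alone. Bi, Yang and Pan [12] reach the oracle estimator under null space conditions. Throughout this line of work, the oracle is least squares on the true support.

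For pose recovery that oracle is not optimal. It fits six numbers per active atom, whereas a scaled camera has four. Reweighting makes poor use of the difference, because lowering the weight of an atom also weakens the only term that keeps it orthogonal.

In this work we separate these two effects and obtain the following.

- The error decays geometrically to the Cramér–Rao error, with a one-sided cone condition and no restricted isometry bound (Theorem 2).
- The same holds when all atoms share a camera (Theorem 3).
- The leading constant of the floor is optimal in both models (Theorem 4), and reweighting can miss it by any factor (Proposition 1).
- For Gaussian dictionaries, an unknown shared camera needs asymptotically no more landmarks than the standard $\ell_1$ bound for a known camera (Theorem 5).

Several ingredients are borrowed. The recursion over stages follows Zhang [7]. Subtracting a linear term from a convex penalty is a difference-of-convex step, used for low-rank matrices in [13, 14]. The shared-camera stage is a Gauss–Newton step in the sense of [17]. Efficiency by refining a pilot estimate is classical in fixed dimension [16], and Chen et al. [15] obtained exact constants for randomly sampled matrix completion. Here the dictionary is deterministic, and the required signal strength does not grow with the number of active atoms.

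## 2. Monocular 3D Pose Recovery

We use the model of [1, 5]. The atoms $B_i\in\mathbb R^{3\times p}$ are stacked in $B\in\mathbb R^{3D\times p}$, and $M=[M_1,\dots,M_D]$ has $2\times3$ blocks. Let
$$\mathcal V=\{R\in\mathbb R^{2\times3}:RR^\top=I_2\},\qquad \Omega=\{cR:c\ge0,\ R\in\mathcal V\}.$$
We observe
$$Y=\bar MB+\delta,\qquad \bar M_i=\bar c_i\bar R_i\in\Omega,$$
where $\delta$ has independent $N(0,\sigma^2)$ entries. The support $S=\{i:\bar c_i>0\}$ has size $s\ge1$.

The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. We assume $\|B_i\|_2\le\phi$ and write
$$J(M)=\sum_i\|M_i\|_2,\qquad |M|=\Big(\sum_i\|M_i\|_2^2\Big)^{1/2}.$$
Thus $|M|\le\|M\|\le\sqrt2|M|$. As in [1], the error of the $l$-th iterate is $\mathcal L_l=|\hat M^l-\bar M|$. The letter $C$ denotes absolute constants.

## 3. An Orthogonality-Preserving Leaky Capped Regularizer

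For $0\le\beta\le\alpha$ and $\alpha,\tau>0$, the LCNR of a coefficient $c\ge0$ is
$$H(c)=\alpha\min(c,\tau)+\beta\max(c,\tau).$$
In [1] it is extended to a block $M$ as $H(\|M\|_2)$. We extend it differently.

Put $c(M)=\frac12\|M\|_*$, and let $R(M)$ be any maximizer of $\langle R,M\rangle$ over $\mathcal V$. The singular value decomposition shows that $c(M)R(M)$ is a nearest point of $\Omega$, at distance $\sqrt2(\|M\|_2-c(M))$.

**Definition 1.** The block penalty is
$$\tilde H(M)=\alpha\|M\|_2-(\alpha-\beta)(c(M)-\tau)_+=H(c(M))-\beta\tau+\frac\alpha{\sqrt2}\operatorname{dist}(M,\Omega).$$

On $\Omega$ this is LCNR up to a constant. A violation of orthogonality keeps the full weight $\alpha$, however large the block is.

Let $\operatorname{sym}$ and $\operatorname{sym}_0$ denote the symmetric and the traceless symmetric part of a $2\times2$ matrix. For $R\in\mathcal V$, the map
$$\nu_R(W)=\operatorname{sym}_0(WR^\top)R$$
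is an orthogonal projector of rank two. Its kernel $T_R$ contains $R$ and is the tangent space of $\Omega$ at $cR$ for every $c>0$.

**Lemma 1.** Let $R\in\mathcal V$, $c>0$ and $M=cR+W$.

(a) $\|M\|_2-\frac12\langle R,M\rangle\ge\|\nu_R(M)\|_2$.

(b) If $W\in T_R$, then $\|M\|_2-\frac12\langle R,M\rangle\le\|W\|^2/(2c)$.

(c) $\|R(M)-R\|\le2\|W\|/c$.

**Proof.** For (a),
$$\|M\|_2\ge\lambda_{\max}(\operatorname{sym}(MR^\top))=\tfrac12\langle R,M\rangle+\|\operatorname{sym}_0(MR^\top)\|_2.$$

For (b), tangency gives $MM^\top=(c^2+c\langle R,W\rangle)I_2+WW^\top$. By concavity of the square root,
$$\|M\|_2\le c+\tfrac12\langle R,W\rangle+\|W\|_2^2/(2c).$$

For (c), optimality of $R'=R(M)$ gives $\langle R'-R,W\rangle\ge c\langle R-R',R\rangle=\frac c2\|R'-R\|^2$. ∎

## 4. Multi-Stage Optimization

Define $G(M)$ blockwise by
$$G(M)_i=\tfrac12R(M_i)\,\mathbb I\big(c(M_i)>\tau\big).$$
This is a subgradient of the convex function $\sum_i(c(M_i)-\tau)_+$. Linearizing that function gives the convex stage
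$$\hat M^{l+1}\in\operatorname*{argmin}_M\ \tfrac12\|Y-MB\|^2+\alpha J(M)-(\alpha-\beta)\langle G(\hat M^l),M\rangle.\tag{1}$$
Up to a constant, (1) is a tight upper bound on $\frac12\|Y-MB\|^2+\sum_i\tilde H(M_i)$.

From $\hat M^0=0$, the first stage is the relaxation of [5]. The ADMM solver of [1, 5] applies to every stage, since the linear term only shifts the argument of its proximal step.

Set $\bar G_i=\frac12\bar R_i$ on $S$ and $\bar G_i=0$ elsewhere, so $\|\bar G\|\le\sqrt s$. Call an atom *strong* if $\bar c_i\ge2\tau$ and *weak* if $0<\bar c_i<2\tau$. Let $n$ be the number of weak atoms. One bound controls both wrong selections and wrong rotations.

**Lemma 2.** For every $M$,
$$\|G(M)-\bar G\|\le\frac{\|M-\bar M\|}{2\tau}+\sqrt{2n}.$$

**Proof.** Put $W=M-\bar M$. A weak block of $G(M)-\bar G$ has norm at most $\sqrt2$. It suffices to bound every other block by $\|W_i\|/(2\tau)$.

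For a selected strong atom, use Lemma 1(c). For an unselected strong atom or a selected inactive atom, the block has norm $1/\sqrt2$, while $\sqrt2\|W_i\|\ge\|W_i\|_*\ge2\tau$. The remaining blocks vanish. ∎

## 5. Theoretical Analysis

Define the seminorm
$$\mathcal N(W)=\sum_{i\in S}\|\nu_{\bar R_i}(W_i)\|_2+\sum_{i\notin S}\|W_i\|_2.$$

**Assumption 1.** For some $\theta\in[0,1]$, $\eta\in(0,\infty]$ and $\kappa>0$,
$$\|WB\|\ge\kappa\|W\|\quad\text{whenever}\quad\mathcal N(W)\le\theta|\langle\bar G,W\rangle|+\eta\sqrt s\,\|W\|.\tag{2}$$

Testing a single block $\bar R_i$ shows that $\kappa\le\phi$. The assumption follows from the usual block restricted eigenvalue condition on the larger cone $\sum_{i\notin S}\|W_i\|_2\le(1+\eta)\sqrt s\|W\|$.

It also has an exact interpretation. The directional derivative of $J$ at $\bar M$ is $\langle\bar G,W\rangle+\mathcal N(W)$. By compactness, the case $\theta=1$ holds for some $\eta,\kappa>0$ exactly when this derivative is positive for all $W\ne0$ with $WB=0$. That is, $\bar M$ is a sharp minimizer of the noiseless relaxation, which is the tangent cone condition of [18]. Likewise, the case $\theta=0$ holds for some $\eta,\kappa>0$ exactly when the Fisher information of the model with known support is nonsingular.

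**Definition 2.** Let $T$ consist of the arrays with $W_i\in T_{\bar R_i}$ on strong atoms and $W_i=0$ elsewhere. Put
$$\Delta=\operatorname*{argmin}_{W\in T}\|\delta-WB\|,\qquad\delta^\perp=\delta-\Delta B.$$
For a confidence parameter $u>0$, put
$$\lambda=\sigma\phi(4+2\sqrt u),\qquad\xi^2=\sum_i\big(\|\delta^\perp B_i^\top\|_*-\lambda\big)_+^2,\qquad a=\frac\alpha{2\kappa^2\tau}.$$

Let $K$ be the Gram operator of $W\mapsto WB$ on $T$. Then $\Delta\sim N(0,\sigma^2K^{-1})$. When $n=0$, this is the Cramér–Rao covariance with known support.

**Lemma 3.** The event
$$\mathcal A=\{\xi\le4\sigma\phi\sqrt s,\ \ \kappa^2\|\Delta\|\le\lambda\sqrt s\}$$
has probability at least $1-(D/s)e^{-u}$. The event $\mathcal A_0=\mathcal A\cap\{\xi=0\}$ has probability at least $1-2De^{-u}$. Both bounds remain true for any fixed subspace $T$ of dimension at most $4s$ on which $\|WB\|\ge\kappa\|W\|$, with $\kappa\le\phi$.

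**Proof.** The matrix $\delta^\perp$ is an orthogonal projection of $\delta$. Hence $\|\delta^\perp B_i^\top\|_*$ is $\sqrt2\phi$-Lipschitz in $\delta$ and has second moment at most $12\sigma^2\phi^2$. Gaussian concentration gives
$$\Pr\big(\|\delta^\perp B_i^\top\|_*>\lambda+\sigma\phi x\big)\le e^{-u-x^2/4},\qquad x\ge0.$$
Therefore $\Pr(\xi>0)\le De^{-u}$ and $\mathbb E\xi^2\le4\sigma^2\phi^2De^{-u}$. Markov's inequality gives $\Pr(\xi>4\sigma\phi\sqrt s)\le De^{-u}/(4s)$.

Next, $\kappa^2\|\Delta\|\le\phi\|\Delta B\|$, and $\|\Delta B\|/\sigma$ is a chi variable with at most $4s$ degrees of freedom. The second condition in $\mathcal A$ thus fails with probability at most $\exp(-s(2+2\sqrt u)^2/2)\le e^{-u}/4$. ∎

We first analyze one stage. The point of comparison is $\bar M+\Delta$. It need not satisfy the orthogonality constraints, but it violates them only to second order, and its residual is exactly orthogonal to $TB$.

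**Theorem 1.** Suppose Assumption 1 holds, $\alpha\ge2\lambda$ and $0\le\beta'\le\theta\alpha$. Given an array $E$, put
$$\rho=\|E\|+\xi+\lambda\sqrt n+\kappa^2\sqrt{a/2}\,\|\Delta\|,$$
and suppose
$$\rho+\lambda\sqrt s\le\tfrac12\eta\alpha\sqrt s.\tag{3}$$
Then the function
$$\tfrac12\|Y-MB\|^2+\alpha J(M)-\langle(\alpha-\beta')\bar G+E,M\rangle$$
attains its minimum, and every minimizer $\hat M$ satisfies
$$\kappa^2\|\hat M-\bar M-\Delta\|\le\beta'\sqrt s+\rho.$$

**Proof.** Write $\Psi(M)=J(M)-\langle\bar G,M\rangle$. The penalty is $\alpha\Psi(M)+\langle\beta'\bar G-E,M\rangle$, and $\Psi\ge\mathcal N$ by Lemma 1(a).

A recession direction $W$ of the objective satisfies $WB=0$ and $\alpha\mathcal N(W)\le\beta'|\langle\bar G,W\rangle|+\|E\|\|W\|$. By (2) and (3) it is zero, so a minimizer exists.

Put $M^\circ=\bar M+\Delta$ and $V=\hat M-M^\circ$. Since $Y-\hat MB=\delta^\perp-VB$, first-order optimality gives
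$$\|VB\|^2\le\langle\delta^\perp,VB\rangle+\alpha\Psi(M^\circ)-\alpha\Psi(\hat M)+\langle E-\beta'\bar G,V\rangle.\tag{4}$$
As $\mathcal N(M^\circ)=0$, we have $\Psi(\hat M)\ge\mathcal N(\hat M)=\mathcal N(V)$. Lemma 1(b) gives
$$\alpha\Psi(M^\circ)\le\frac{\alpha\|\Delta\|^2}{4\tau}=\kappa^2r^2,\qquad r=\sqrt{a/2}\,\|\Delta\|.$$
Let $V'$ be the component of $V$ orthogonal to $T$. Then $J(V')\le\mathcal N(V)+\sqrt n\|V\|$, and duality of the nuclear and spectral norms gives
$$\langle\delta^\perp,VB\rangle=\langle\delta^\perp,V'B\rangle\le\lambda J(V')+\xi\|V\|.$$

If $\|V\|\le r$, the conclusion holds. Otherwise $r^2\le r\|V\|$, and (4) becomes
$$\|VB\|^2+(\alpha-\lambda)\mathcal N(V)\le\beta'|\langle\bar G,V\rangle|+\rho\|V\|.\tag{5}$$
We have $\beta'\le\theta(\alpha-\lambda)+\lambda$ and $\alpha-\lambda\ge\alpha/2$. Thus (3) and (5) place $V$ in the cone of (2). It follows that $\kappa^2\|V\|^2\le(\beta'\sqrt s+\rho)\|V\|$. ∎

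We now iterate. Write $v_l=\|\hat M^l-\bar M-\Delta\|$.

**Theorem 2 (main theorem).** Suppose Assumption 1 holds, $\alpha\ge2\lambda$, $a<1$, and
$$\eta\ge\max\Big\{\frac{16\lambda}\alpha+8\sqrt{\frac ns},\ \frac{18a}{1-a}\Big\}.\tag{6}$$
Put
$$b=2\sqrt a\,\|\Delta\|+\frac{\beta\sqrt s+2\alpha\sqrt n+\xi}{\kappa^2}.$$
On the event $\mathcal A$, the iteration (1) satisfies the following for all $l\ge1$.

(i) If $\theta=1$ and $\hat M^0=0$, then
$$\big|\,\mathcal L_l-|\Delta|\,\big|\le v_l\le a^l\min\{\mathcal L_0,\,2\tau\sqrt s\}+\frac b{1-a}.$$

(ii) If $\theta\ge\beta/\alpha$ and $\|\hat M^0-\bar M\|\le\frac13\eta\tau\sqrt s$, then $v_l\le a^lv_0+b/(1-a)$. The starting point may depend on the data.

**Proof.** Put $b_0=b-\beta\sqrt s/\kappa^2$ and $v_*=\frac12\eta\tau\sqrt s$. On $\mathcal A$,
$$\kappa^2b_0\le3\lambda\sqrt s+2\alpha\sqrt n.$$
Since $\alpha/\kappa^2=2a\tau$, this gives $b_0\le7a\tau\sqrt s$. With (6) we obtain
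$$\kappa^2b_0+\lambda\sqrt s\le\tfrac14\eta\alpha\sqrt s,\qquad b\le2a\tau\sqrt s+b_0\le(1-a)v_*.\tag{7}$$

Suppose $v_l\le v_*$. Stage $l+1$ has the form in Theorem 1, with $\beta'=\beta$ and $E=(\alpha-\beta)(G(\hat M^l)-\bar G)$. Lemma 2 gives
$$\|E\|\le\kappa^2a(v_l+\|\Delta\|)+\alpha\sqrt{2n}.$$
Using $a+\sqrt{a/2}\le2\sqrt a$ and $\sqrt2\alpha+\lambda\le2\alpha$, we get $\rho\le\kappa^2(av_l+b_0)$. Also $\kappa^2av_*=\frac14\eta\alpha\sqrt s$, so (7) implies (3). Theorem 1 yields
$$v_{l+1}\le av_l+b\le v_*.\tag{8}$$

For (ii), we have $\|\Delta\|\le a\tau\sqrt s\le\eta\tau\sqrt s/18$. Hence $v_0\le v_*$, and (8) can be iterated.

For (i), the first stage has $\beta'=\alpha$ and $E=0$, so $\rho+\alpha\sqrt n\le\kappa^2b_0$. Condition (3) follows from (7), and Theorem 1 gives
$$v_1\le2a\tau\sqrt s+\rho/\kappa^2\le v_*.$$
Since $2\tau\sqrt s\le\mathcal L_0+2\tau\sqrt n$, the same bound shows $v_1\le a\min\{\mathcal L_0,2\tau\sqrt s\}+b$. Now iterate (8). The comparison of $\mathcal L_l$ with $|\Delta|$ is the triangle inequality. ∎

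**Corollary 1.** Suppose Assumption 1 holds with $\theta=1$ and $\eta\le1$. Fix $0<a\le\eta/19$ and choose $\beta=0$, $\alpha=16\lambda/\eta$ and $\tau=\alpha/(2\kappa^2a)$. If $\min_{i\in S}\bar c_i\ge2\tau$ and $\hat M^0=0$, then with probability at least $1-2De^{-u}$,
$$\mathcal L_l\le a^l\mathcal L_0+(1+3\sqrt a)|\Delta|\qquad\text{for all }l\ge1.$$

**Proof.** Here $n=0$ and (6) holds. On $\mathcal A_0$ we have $b/(1-a)\le\frac{19}{18}\cdot2\sqrt{2a}\,|\Delta|\le3\sqrt a\,|\Delta|$. ∎

### 5.1 A shared camera

The physical model behind [1] has one camera. Write $c\otimes R$ for the array with blocks $c_iR$, and suppose $\bar M=\bar c\otimes\bar R$ with all active atoms strong.

For $c\ne0$ with support $A$, the tangent space at $c\otimes R$ is
$$\{x\otimes R+c\otimes N:\ \operatorname{supp}x\subseteq A,\ \operatorname{sym}(NR^\top)=0\}.$$
Its orthogonal projector is
$$P_{c,R}=I_A\otimes\Pi_R+\Pi_c\otimes Q_R.$$
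Here $I_A$ is the coordinate projector, $\Pi_R$ and $\Pi_c$ project onto the lines through $R$ and $c$, and $Q_RN=N-\operatorname{sym}(NR^\top)R$.

For this model put $P=P_{\bar c,\bar R}$ and $\mathcal N(W)=J((I-P)W)$. Let $T$ be the range of $P$, which has dimension $s+3$. Define $\Delta$, $v_l$ and $\mathcal A_0$ using this $T$.

To *round* an array $M$, regard it as a $D\times6$ matrix and take a best rank-one approximation $x\otimes N$. Set $R=R(N)$ and $c_i=\frac12\langle R,M_i\rangle$, and then replace by zero every $c_i$ with $|c_i|\le\tau$. If $P_l$ is the projector at the rounding of $\hat M^l$, the next convex stage is
$$\hat M^{l+1}\in\operatorname*{argmin}_M\ \tfrac12\|Y-MB\|^2+\alpha J((I-P_l)M).\tag{9}$$
A minimizer exists because the penalty is a seminorm.

**Lemma 4.** If $e=\|M-\bar M\|\le\tau\sqrt s/8$, the rounding $(c,R)$ of $M$ satisfies, for all $W$,
$$J((P_{c,R}-P)W)\le\frac{Ce}\tau\|W\|,\qquad J((I-P_{c,R})\bar M)\le\frac{Ce^2}\tau.$$

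**Proof.** We have $\|x\otimes N-\bar M\|\le2e$. Contracting with $\bar c/\|\bar c\|$ gives $\big\|tN-\|\bar c\|\bar R\big\|\le2e$ for a scalar $t$. Changing all signs leaves $P_{c,R}$ unchanged, so we may assume $t\ge0$. Lemma 1(c) then gives
$$\|R-\bar R\|\le4e/\|\bar c\|.$$
Before thresholding, $\sqrt2\|c-\bar c\|\le\|M-\bar c\otimes R\|\le5e$. Thresholding at most doubles each coordinate error. Hence
$$\|c-\bar c\|\le8e\le\tfrac12\|\bar c\|,\qquad|A\triangle S|\le64e^2/\tau^2\le s.$$

The difference $P_{c,R}-P$ is $(I_A-I_S)\otimes\Pi_R$ plus an operator of norm at most $Ce/\|\bar c\|$ whose range is supported on $A\cup S$. An array with $k$ nonzero blocks has $J\le\sqrt k\|\cdot\|$. Since $\|\bar c\|\ge2\tau\sqrt s$, the first bound follows.

For the second, put $U=\bar R-R$ and write
$$\bar M=\bar c\otimes R+c\otimes U+(\bar c-c)\otimes U.$$
Apply $I-P_{c,R}$. The first term contributes $\sum_{S\setminus A}\bar c_i\le32e^2/\tau$ to $J$. Because $\operatorname{sym}(UR^\top)=-\frac12UU^\top$, the images of the other two terms have norm at most $Ce^2/\|\bar c\|$. They are supported on at most $2s$ blocks, which proves the bound. ∎

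**Theorem 3.** There is an absolute constant $\gamma_0>0$ with the following property. Suppose $0<\eta\le1$ and
$$\|WB\|\ge\kappa\|W\|\quad\text{whenever}\quad J((I-P)W)\le\eta\sqrt s\|W\|.\tag{10}$$
Let $\alpha\ge2\lambda$, $\sqrt a\le\gamma_0\eta$ and $\|\hat M^0-\bar M\|\le\gamma_0\eta\tau\sqrt s$. On $\mathcal A_0$, the iteration (9) satisfies
$$\big|\,\mathcal L_l-|\Delta|\,\big|\le v_l\le2^{-l}v_0+C\sqrt a\,\|\Delta\|.$$

**Proof.** Put $w=\eta\tau\sqrt s$. On $\mathcal A_0$ we have $\|\Delta\|\le a\tau\sqrt s\le\gamma_0\sqrt a\,w$, so $v_0\le2\gamma_0w$.

Suppose $v_l\le2\gamma_0w$. Put $r=v_l+\|\Delta\|$, $V=\hat M^{l+1}-\bar M-\Delta$ and $\mathcal N_l(W)=J((I-P_l)W)$. First-order optimality and the triangle inequality give
$$\|VB\|^2\le\lambda\mathcal N(V)-\alpha\mathcal N_l(V)+2\alpha\mathcal N_l(\bar M+\Delta).$$
Lemma 4 applies with $e\le r\le3\gamma_0w$. Since $(I-P_l)\Delta=(P-P_l)\Delta$, it yields
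$$\|VB\|^2+\tfrac\alpha2\mathcal N(V)\le C\alpha r(\|V\|+r)/\tau.$$

If $V$ is in the cone of (10), then $\|V\|^2\le Car(\|V\|+r)$, so $\|V\|\le C\sqrt a\,r$. Otherwise $w\|V\|\le Cr(\|V\|+r)$, so $\|V\|\le Cr^2/w$ for small $\gamma_0$. In both cases,
$$v_{l+1}\le C\big(\sqrt a\,r+r^2/w\big)\le C\gamma_0v_l+C\sqrt a\,\|\Delta\|.$$
For small $\gamma_0$, the coefficient of $v_l$ is at most $\frac12$ and the last term is at most $\gamma_0w$. This closes the induction. ∎

Section 6.3 constructs a suitable starting point.

### 5.2 Optimality of the floor

Consider either camera model, with all active atoms strong. Let $\Lambda$ be the spectral norm of the stacked active atoms, and let $c_{\min}=\min_{i\in S}\bar c_i$.

**Theorem 4.** Suppose $\|WB\|\ge\kappa\|W\|$ on $T$. Let $0<\epsilon<1/6$ and $c_{\min}\ge C\sigma\Lambda/(\epsilon\kappa)^2$. There is a prior on arrays $M$ in the model, all with support $S$ and within distance $C\sigma\sqrt s/(\epsilon\kappa)$ of $\bar M$, under which every estimator satisfies
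$$\mathbb E\|\hat M-M\|^2\ge(1-6\epsilon)\,\mathbb E\|\Delta\|^2.$$

**Proof.** We use the van Trees argument [19]. For separate cameras, parametrize each active block by
$$M_i(t)=\big(\bar c_i+t_{i0}/\sqrt2\big)\,\bar R_i\exp\Big(\bar c_i^{-1}\sum_{j=1}^3t_{ij}A_{ij}\Big),$$
where the $A_{ij}$ are skew-symmetric and $\bar R_iA_{i1},\bar R_iA_{i2},\bar R_iA_{i3}$ are orthonormal. For a shared camera, use one common triple of rotation parameters, and replace $\bar c_i^{-1}$ in the exponent by $\|\bar c\|^{-1}$.

In both cases the Jacobian $\dot M(0)$ is an isometry onto $T$. Set $r=\pi\sigma/(\epsilon\kappa)\le c_{\min}$. On the cube $\|t\|_\infty\le r$, the relative changes in the coefficients and the exponents are at most $Cr/c_{\min}$. Hence
$$\|\dot M(t)-\dot M(0)\|_2\le Cr/c_{\min}\le\epsilon\kappa/\Lambda\le\epsilon.$$
Identify $T$ with the parameter space through $\dot M(0)$. The Fisher information at every $t$ in the cube is then at most $(1+\epsilon)^2\sigma^{-2}K$.

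Give $t$ the density $\prod_jr^{-1}\cos^2(\pi t_j/(2r))$. Its information is $\pi^2r^{-2}I\preceq\epsilon^2\sigma^{-2}K$. Thus the $t$-gradient $Z$ of the joint log-density satisfies
$$\mathbb EZZ^\top\preceq(1+2\epsilon)^2\sigma^{-2}K.$$
Put $Q=\dot M(0)K^{-1}$. For an estimator of finite risk, integration by parts gives
$$\mathbb E\langle\hat M-M(t),QZ\rangle=\mathbb E\operatorname{tr}(Q^\top\dot M(t))\ge(1-\epsilon)\operatorname{tr}K^{-1}.$$
Also $\mathbb E\|QZ\|^2\le(1+2\epsilon)^2\sigma^{-2}\operatorname{tr}K^{-1}$. Cauchy–Schwarz and $\mathbb E\|\Delta\|^2=\sigma^2\operatorname{tr}K^{-1}$ finish the proof. ∎

The exact constant in Theorem 4 concerns the Frobenius norm, which Theorems 2 and 3 also control. For the metric $|\cdot|$, the corresponding bound with a fixed dictionary and $\sigma\to0$ is the classical local asymptotic minimax theorem [16, Theorem 8.11].

### 5.3 Discussion

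*Comparison with [1].* The proof in [1] uses $\sum_i\|W_iB_i\|^2\le\|WB\|^2$. This holds for all $W$ only if different atoms have orthogonal rows. We therefore read its hypothesis as $\|WB\|\ge\kappa\|W\|$ for all $W$, which requires $p\ge3D$. This is the case $\eta=\infty$ of Theorem 2, where (6) is vacuous. Our contraction factor is smaller, and inactive atoms no longer contribute a term of order $\sqrt D$.

*Comparison with oracle bounds.* For $a\le\frac12$ and $\eta\ge18$, condition (6) allows any number of weak atoms. Take $\beta=0$, $\alpha=2\lambda$ and $u=\log(D/s)+O(1)$. At any fixed confidence level, the floor is
$$O\Big(\sigma\phi\kappa^{-2}\sqrt{s+n\log(eD/s)}\Big),$$
the order obtained for scalar regression in [11].

When $n=0$, the error $\Delta$ is that of least squares restricted to a proper subspace. Its mean square is therefore strictly smaller than that of least squares on the support, whenever the latter is defined. If the active rows are orthonormal, the mean squared Frobenius errors are:

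| Benchmark | Error |
|---|---|
| Least squares on the true support | $6s\sigma^2$ |
| Limit in Theorem 2 | $4s\sigma^2$ |
| Limit in Theorem 3 | $(s+3)\sigma^2$ |

*Exact orthogonality.* In Theorem 2, let $\tilde M^l$ be the blockwise projection of $\hat M^l$ onto $\Omega$. Each $\Delta_i$ lies in a space of dimension at most four and has covariance at most $\sigma^2\kappa^{-2}I$. Hence $\max_i\|\Delta_i\|\le\lambda/\kappa^2\le a\tau$ except with probability $se^{-u}$. Lemma 1(b) then gives $\operatorname{dist}(\bar M_i+\Delta_i,\Omega)\le a\|\Delta_i\|$, and so
$$\|\tilde M^l-\bar M-\Delta\|\le2v_l+a\|\Delta\|.$$
The same leading error is thus attained by exact scaled cameras, from which the 3D pose can be assembled.

## 6. Examples

### 6.1 Thin atoms

Take $D=s$ atoms on disjoint triples of landmarks. On its own triple, each atom equals $B_0=\operatorname{diag}(1,1,h)$, where $0<h\le1$. Let $\bar c_i=1$ and
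$$\bar R_i=\begin{pmatrix}1&0&0\\0&1/\sqrt2&1/\sqrt2\end{pmatrix}.$$

If $W\in T_{\bar R_i}$ has columns $w_1,w_2,w_3$, the two columns of $W\bar R_i^\top$ have equal length. Hence $\|w_2+w_3\|=\sqrt2\|w_1\|$, which implies $\|W\|\le2\|WB_0\|$ and $\mathbb E\|\Delta\|^2\le16\sigma^2s$.

Apply Theorem 2 on $\mathcal A_0$ with $\kappa=h$, $\eta=\infty$, $\tau=\frac12$, $\beta=0$ and $\alpha=2\lambda$. Once $\lambda\le h^2/4$, the floor is $O(\sigma\sqrt s)$ with a constant independent of $h$. Reweighting loses a factor of order $1/h$.

**Proposition 1.** Let $0<\sigma\le h^3/12$. With probability at least $1-e^{-s/C}$, simultaneously for all weights $\lambda_i\ge0$, the minimizer of $\frac12\|Y-MB\|^2+\sum_i\lambda_i\|M_i\|_2$ satisfies
$$|M-\bar M|\ge\frac{\sigma\sqrt s}{6h}.$$

This covers every stage and every tuning of [1], as well as least squares on the true support.

**Proof.** The problem separates over atoms, so consider one block. The event $\{\delta_{23}\le-\sigma,\ \|\delta\|\le5\sigma\}$ has probability greater than $1/7$. On this event, suppose that $W=M-\bar R$ has $\|W\|_2\le r:=\sigma/(2h)$.

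Subgradients of the spectral norm at $M\ne0$ are convex combinations of matrices $xx^\top M/\|M\|_2$. Optimality therefore gives
$$\delta B_0-WB_0^2=AM\quad\text{for some }A\succeq0.$$
Both singular values of $M$ exceed $\frac12$, so
$$\|A\|_2\le2(5\sigma+r)\le11\sigma/h<h^2.$$
The $(2,3)$ entry of the left side is at most $-h\sigma+h^2r=-h^2r$. On the right side it is
$$A_{21}W_{13}+A_{22}(1/\sqrt2+W_{23})\ge-\|A\|_2r>-h^2r,$$
a contradiction. Thus $\|W\|_2>r$ for every weight.

By Hoeffding's inequality, the event occurs for at least $s/8$ atoms with the stated probability. ∎

### 6.2 As many equations as parameters

Let $D=s=2$, $\bar R_1=\bar R_2=[I_2\ \ 0]$, and
$$B_1=\begin{pmatrix}2&0&0&0\\0&1&0&0\\0&0&1&0\end{pmatrix},\qquad B_2=\begin{pmatrix}1&0&0&0\\0&2&0&0\\0&0&0&1\end{pmatrix}.$$
The solutions of $WB=0$ are
$$W_1=\begin{pmatrix}x&-2y'&0\\x'&-2y&0\end{pmatrix},\qquad W_2=\begin{pmatrix}-2x&y'&0\\-2x'&y&0\end{pmatrix}.$$
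For these, $2|\langle\bar G,W\rangle|=|x+y|$, while the seminorm of Assumption 1 satisfies
$$2\mathcal N(W)=\|(x+2y,\ x'-2y')\|+\|(2x+y,\ y'-2x')\|\ge3|x+y|.$$
It vanishes only at $W=0$. Hence Assumption 1 holds with $\theta=1$ for some $\eta,\kappa>0$, and Corollary 1 applies.

Here there are $2p=8$ equations for $4s=8$ parameters. Least squares on the support has twelve unknowns, and the usual block restricted eigenvalue is zero.

### 6.3 Gaussian dictionaries with a shared camera

For a standard normal $g$, put
$$d(s,D)=\min_{t\ge0}\big\{s(1+t^2)+(D-s)\,\mathbb E(|g|-t)_+^2\big\}.$$
This is the standard bound on the number of Gaussian equations needed for $\ell_1$ recovery, and it is asymptotically exact when $s$ is proportional to $D$ [18, 20]. It satisfies $s\le d\le D$ and $d\asymp s\log(eD/s)$. With a known camera, $p$ landmarks give $2p$ such equations.

Write $X(c)=\sum_ic_iB_i$. Given a finite set $\mathcal R=-\mathcal R\subset\mathcal V$ and $\gamma>0$, let $\hat M^0=c\otimes R$ minimize
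$$\tfrac12\|Y-RX(c)\|^2+\gamma\tau\|c\|_1\qquad(c\in\mathbb R^D,\ R\in\mathcal R).\tag{11}$$
This costs $|\mathcal R|$ Lasso problems.

**Theorem 5.** Fix $\epsilon>0$ and $\omega\ge2$. There are positive constants $\kappa,\eta,\gamma,C_\epsilon$ and a finite set $\mathcal R$, depending only on $\epsilon$ and $\omega$, with the following property. Let $B$ have independent $N(0,1/p)$ entries, independent of $\delta$. Suppose $s\to\infty$ and
$$2p\ge(1+\epsilon)d(s,D),\qquad2\tau\le\bar c_i\le\omega\tau\ \ (i\in S),\qquad\tau\ge C_\epsilon\sigma\sqrt{\log D}.$$
Take $\phi=2$, $u=2\log D$ and $\alpha=2\lambda$. With probability tending to one, the hypotheses and conclusion of Theorem 3 hold for the starting point (11).

For $s=D$, about $s/2$ landmarks suffice. Separate cameras need at least $2s$ by parameter counting, and least squares on the support needs $3s$.

**Proof.** We use two published facts.

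- The singular values of a standard Gaussian $m\times q$ matrix $\Gamma$, $m\ge q$, lie in $[\sqrt m-\sqrt q-t,\ \sqrt m+\sqrt q+t]$ except with probability $2e^{-t^2/2}$ [23].
- For a standard Gaussian matrix $\Gamma$ of any shape, Gordon's comparison [21, 22] gives
$$\Pr\big(\exists c:\|w+\Gamma y\|<f\big)\le2\Pr\big(\exists c:\big\|w+\|y\|g\big\|-\langle h,y\rangle<f\big).\tag{12}$$
Here $w,y,f$ are continuous functions of $c$ on a closed set, and $g,h$ are independent standard Gaussian vectors. The closed case follows from the compact case by exhaustion.

Since $p/\log D\to\infty$, the first fact gives $\max_i\|B_i\|_2\le2$ with probability tending to one.

*Step 1: condition (10).* Let $k=\lceil\gamma's\rceil$ for a small $\gamma'=\gamma'(\epsilon)$. Fix a set $F$ of $k$ atoms and put $U=\operatorname{span}(\bar c,\mathbb R^F)$. Every sum of an element of $T$ and an array supported on $F$ has an orthogonal decomposition
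$$W=x\otimes\bar R+W',\qquad x\in\mathbb R^{S\cup F}\cap U^\perp,\quad W'\in U\otimes\mathbb R^{2\times3}.$$
The vector $x$ ranges over at most $s$ dimensions.

The restrictions of $X$ to $U$ and $U^\perp$ are independent. The rows of the matrices $X(y)$, $y\in U$, span at most $3k+3$ dimensions. Projecting them out removes $W'B$ and leaves at least $2(p-3k-3)$ Gaussian equations in $x$. Since $2p\ge(1+\epsilon)s$, the singular value bounds give
$$\|WB\|\ge c_\epsilon\|x\|,\qquad\tfrac12\|W'\|\le\|W'B\|\le\|WB\|+4\|x\|,$$
except with probability $6e^{-c'_\epsilon p}$. The constants $c_\epsilon,c'_\epsilon>0$ are uniform over small $\gamma'$. Choosing $\gamma'$ small also ensures $\log\binom Dk\le c'_\epsilon p/2$. Thus $\|WB\|\ge\kappa_1(\epsilon)\|W\|$ holds for all such $F$ and $W$ simultaneously.

We pass to the cone by Maurey's sampling argument, as in [24]. For arbitrary $W$, put $Z=(I-P)W$ and assume $Z\ne0$. Draw $i$ with probability $\|Z_i\|_2/J(Z)$, and place $J(Z)Z_i/\|Z_i\|_2$ in block $i$. Let $Z'$ be the average of $k$ independent draws. Then $\mathbb EZ'=Z$, and
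$$\kappa_1^2\|W\|^2\le\mathbb E\|(PW+Z')B\|^2\le\|WB\|^2+8J(Z)^2/k.$$
This proves (10) with $\kappa=\kappa_1/2$ and $\eta=\min\{1,\kappa_1\sqrt{\gamma'}/4\}$.

*Step 2: a fixed candidate camera.* Fix $R$. For $c$ with $\langle c,\bar c\rangle\ge0$, put $W=c\otimes R-\bar M$ and $z=\|c\|_1-\|\bar c\|_1$. Since $\langle R,\bar R\rangle\le2$, we have $\|W\|\ge\sqrt2\|c-\bar c\|$. Write $c=q\bar c+y$ with $y\perp\bar c$, so that
$$WB=(qR-\bar R)X(\bar c)+RX(y).$$
Conditional on $X(\bar c)$, the map $y\mapsto\sqrt p\,RX(y)$ is standard Gaussian. In (12), the comparison expression for $\|WB\|$ is
$$\big\|(qR-\bar R)X(\bar c)+\|y\|g/\sqrt p\big\|-\langle h,y\rangle/\sqrt p,\qquad g\in\mathbb R^{2\times p}.$$
The five rows of $X(\bar c)/\|\bar c\|$ and $g/\sqrt p$ are asymptotically orthonormal. The first term is therefore $(1+o_P(1))\|W\|$, uniformly in $c$.

Let $t$ attain $d=d(s,D)$. The distance from $h$ to $t\,\partial\|\cdot\|_1(\bar c)$ is 1-Lipschitz with mean square $d$. Also $\langle h,\bar c\rangle/\|\bar c\|=O_P(1)$. The subgradient inequality gives, uniformly in $c$,
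$$\langle h,y\rangle\le(\sqrt d+O_P(1))\|c-\bar c\|+tz.$$
Since $st^2\le2p$, inequality (12) shows that with probability tending to one, for all such $c$,
$$\|WB\|\ge\kappa_0\|W\|-\sqrt{2/s}\,z_+,\qquad\kappa_0=\tfrac12\big(1-(1+\epsilon)^{-1/2}\big).\tag{13}$$

*Step 3: the starting point.* Let $\gamma\le\frac12$, and let $\mathcal R$ be a symmetric $(\gamma/\omega)$-net of $\mathcal V$. Its size is fixed, so (13) holds for all its members. By symmetry, we may assume that the minimizer of (11) has $\langle c,\bar c\rangle\ge0$.

With probability tending to one, $\max_i\|\delta B_i^\top\|_*\le\lambda$, by Lemma 3 with $T=\{0\}$. Choose $C_\epsilon$ so that $\lambda\le\gamma^2\tau$.

Compare the minimizer with $\bar c\otimes R_0$, where $R_0\in\mathcal R$ is nearest to $\bar R$. The error $W_0$ of this comparison point satisfies $\|W_0\|\le\gamma\tau\sqrt s$ and $\|W_0B\|^2\le2\|W_0\|^2$. The triangle inequality gives $J(W)\le z+2\sqrt s\|W\|$ and $z\ge-\sqrt s\|W\|$. Consequently
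$$\tfrac12\|WB\|^2+(\gamma-\gamma^2)\tau z\le2\gamma^2\tau^2s(e+1),\qquad e=\frac{\|W\|}{\tau\sqrt s}.$$
Both $z/(\tau s)$ and $\|WB\|^2/(\tau^2s)$ are thus at most $4\gamma(e+1)$. Substituting in (13) gives
$$\kappa_0e\le8\sqrt\gamma\,(e+1).$$
A small enough $\gamma$ yields $e\le\gamma_0\eta$. Increasing $C_\epsilon$ ensures $\sqrt a\le\gamma_0\eta$, and Lemma 3 gives $\Pr(\mathcal A_0)\to1$. ∎

## 7. Conclusion

Multi-stage pose recovery can remove the shrinkage of large coefficients while continuing to enforce orthogonality. Its error then decays geometrically to the Cramér–Rao limit, below the least squares oracle of sparse regression, and the guarantee extends to cases where that oracle is underdetermined. Proposition 1 shows that this requires a change to the stage used in [1]. The results concern exactly solved stages, and we do not claim that the required signal strength depends optimally on $\kappa$ and $\eta$.

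## References

[1] J. Wangni, D. Lin, J. Liu, K. Daniilidis, J. Shi. Monocular 3D pose recovery via nonconvex sparsity with theoretical analysis. arXiv:1812.11295, 2018.

[2] J. Wangni, D. Lin. Learning sparse visual representations with leaky capped norm regularizers. arXiv:1711.02857, 2017.

[3] T. Cootes, C. Taylor, D. Cooper, J. Graham. Active shape models: their training and application. *CVIU*, 1995.

[4] V. Ramakrishna, T. Kanade, Y. Sheikh. Reconstructing 3D human pose from 2D image landmarks. *ECCV*, 2012.

[5] X. Zhou, M. Zhu, S. Leonardos, K. Daniilidis. Sparse representation for 3D shape estimation: a convex relaxation approach. *IEEE TPAMI*, 2017.

[6] H. Yang, L. Carlone. In perfect shape: certifiably optimal 3D shape reconstruction from 2D landmarks. *CVPR*, 2020.

[7] T. Zhang. Analysis of multi-stage convex relaxation for sparse regularization. *JMLR*, 2010.

[8] T. Zhang. Multi-stage convex relaxation for feature selection. *Bernoulli*, 2013.

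[9] P. Gong, J. Ye, C. Zhang. Multi-stage multi-task feature learning. *JMLR*, 2013.

[10] J. Huang, C.-H. Zhang. Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. *JMLR*, 2012.

[11] L. Feng, C.-H. Zhang. Sorted concave penalized regression. *Ann. Statist.*, 2019.

[12] S. Bi, Y. Yang, S. Pan. Sparse linear regression: sequential convex relaxation, robust restricted null space property, and variable selection. arXiv:2411.01237, 2024.

[13] Y. Hu, D. Zhang, J. Ye, X. Li, X. He. Fast and accurate matrix completion via truncated nuclear norm regularization. *IEEE TPAMI*, 2013.

[14] W. Miao, S. Pan, D. Sun. A rank-corrected procedure for matrix completion with fixed basis coefficients. *Math. Program.*, 2016.

[15] Y. Chen, J. Fan, C. Ma, Y. Yan. Inference and uncertainty quantification for noisy matrix completion. *PNAS*, 2019.

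[16] A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[17] J. Burke, M. Ferris. A Gauss–Newton method for convex composite optimization. *Math. Program.*, 1995.

[18] V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.

[19] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[20] D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.

[21] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

[22] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.

[23] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

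[24] R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 2016.
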